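# Nearly parametric learning rates for deep networks with fixed weight decay and bounded analytic activation

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of spectral pruning shows that a network whose hidden covariance matrices have few degrees of freedom can be compressed, and that the compressed network learns at a fast rate. There, the small degree of freedom is an empirical premise, and the bound does not cover the network that was trained. We show that weight decay can replace this premise.

We consider networks of fixed depth in the mean-field scaling, with a bounded analytic activation such as tanh, squared loss, bounded data and fixed weight decay $\lambda>0$. The functions computed by all stationary points, of all widths, have metric entropy $O(\log^K(1/\epsilon))$. Neither $K$ nor the implied constant depends on the input dimension or the distribution.

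It follows that the average of two globally trained networks has excess regularized risk $O((\log n)^K/n)$, with no assumption on the target or on any spectrum. With one hidden layer of width at least $n$, ordinary regularized least squares attains this rate. Three lower bounds delimit the result for small fixed $\lambda$. A single deeper tanh network cannot beat $n^{-1/2}$. For one hidden tanh layer, the best exponent $K$ has order $\lambda^{-2}$. For one hidden ReLU layer, no estimator beats $n^{-1/2}$ by more than logarithmic factors.

## 1 Introduction

Deep networks often have far more parameters than there are observations, so their accuracy must be explained by something other than size. Bounds based on weight norms can be free of width and input dimension, but they decrease like $n^{-1/2}$ [3, 10]. Faster rates are known for shallow norm-bounded networks, with exponents that return to $1/2$ as the dimension grows [14, 23].

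Suzuki et al. [18] approached the problem through compression. They measured a layer with covariance matrix $\Sigma$ by its degree of freedom
$$N(\epsilon)=\mathrm{Tr}[\Sigma(\Sigma+\epsilon I)^{-1}].$$
They pruned each layer to roughly that many nodes and obtained a variance term of order $1/n$, up to the size of the pruned network. Two questions remain. Why should a trained network have few degrees of freedom? And does the *uncompressed* network learn at a fast rate?

This paper answers both questions for networks with a bounded analytic activation and a fixed amount of weight decay. In the worst case, a norm bound alone does not give a fast rate. We use instead the equations that hold at a stationary point. They determine each node from a bounded number of its coordinates, and that number is controlled by a degree of freedom evaluated at the level of the weight decay.

Our results are for fixed depth, mean-field scaling, squared loss and bounded data.

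- **Stationary points form a nearly parametric model.** Their metric entropy is polylogarithmic, uniformly in the dimension, the widths and the distribution (Theorem 1). This gives a fast-rate deviation bound for every approximately stationary network with bounded weights (Theorem 2).
- **A fast rate holds for every distribution.** Given global optimization, the average of two networks has test error within $O((\log n)^K/n)$ of the best network of no larger norm. With one hidden layer of width at least $n$, one network suffices (Theorem 3).
- **The main restrictions are necessary.** For small $\lambda$, averaging is needed in deeper tanh networks, the exponent $K$ has the optimal order for shallow tanh networks, and the conclusion is false for shallow ReLU networks (Theorem 4).

The constants grow very quickly with $1/\lambda$ and with the depth. The results concern the dependence on $n$ at fixed $\lambda$, and they do not remove the bias caused by weight decay.

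## 2 Learning problem and its algorithm

### 2.1 Model

Let $(x,y)\in\mathbb R^d\times\mathbb R$ have distribution $P$, and let $P_n$ be the empirical distribution of $n\ge3$ independent copies. We write $\|\cdot\|_2$ and $\|\cdot\|_n$ for the corresponding $L_2$-norms, and $\|\cdot\|_\infty$ for the supremum over $\|x\|\le1$. The symbol $\operatorname{avg}_j$ denotes an average over the nodes of a layer.

A network $W$ has $L\ge1$ hidden layers of widths $m_1,\dots,m_L$ and one output node. It computes
$$z^{(1)}_j=\langle u_j,x\rangle,\qquad z^{(\ell+1)}_i=\operatorname{avg}_jW^{(\ell)}_{ij}\,\eta(z^{(\ell)}_j),\qquad f_W=z^{(L+1)}.$$
A constant input coordinate can supply a first-layer bias. Parameters are measured by
$$\|W\|^2=\operatorname{avg}_j\|u_j\|^2+\sum_{\ell=1}^L\operatorname{avg}_{i,j}(W^{(\ell)}_{ij})^2,$$
and gradients refer to this norm. For $0<\lambda\le1$, put
$$\mathcal L(f)=\tfrac12\mathrm E(y-f(x))^2,\qquad F(W)=\mathcal L(f_W)+\tfrac\lambda2\|W\|^2.$$
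Replacing $P$ by $P_n$ defines $\hat{\mathcal L}$ and $\hat F$.

### 2.2 Algorithm description

Fix the widths. The estimator is obtained in three steps.

1. Choose $\hat W_1$ to minimize $\hat F(W)$.
2. Choose $\hat W_2$ to minimize $\hat F(W)-\frac18\|f_W-f_{\hat W_1}\|_n^2$.
3. Return $\hat f=\frac12(f_{\hat W_1}+f_{\hat W_2})$.

The second step is ordinary training with weight decay $4\lambda/3$ on the labels $(4y_i-f_{\hat W_1}(x_i))/3$. The scheme is a variant of known aggregation procedures [2, 5, 15]. Nothing is pruned: compression is used only in the analysis.

## 3 Compression analysis and generalization error bounds

**Assumption 1.** The activation $\eta$ is real on $\mathbb R$ and holomorphic on a strip $|\mathrm{Im}\,z|<\rho$. On this strip, $|\eta|,|\eta'|,|\eta''|\le\beta$ for some $\beta\ge1$.

Examples are tanh, the logistic sigmoid, erf and the sine.

**Assumption 2.** Almost surely, $\|x\|\le1$ and $|y|\le1$.

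Let $\mathcal B(R)$ be the set of networks, of any widths, with $|W^{(\ell)}_{ij}|\le R$ and $\|u_j\|\le R^2$. Lemma 1 in Appendix A gives $R_0=R_0(\lambda,L,\beta)\ge1$ such that $\mathcal B(R_0)$ contains all stationary points of $F$ and $\hat F$. It also contains both networks of Section 2.2 when the minimizations are exact. For $L=1$ one can take $R_0=2\beta/\lambda$.

Fix $R\ge R_0$ and set
$$k=\left\lceil 24\beta^{3L+1}R^{3L-2}/\lambda\right\rceil,\qquad K=2k+1.$$
In Theorems 1–3 and their proofs, $C$ denotes constants that depend only on $\lambda,L,\beta,\rho,R$. They do not depend on $d$, the widths, $P$ or $n$.

### 3.1 Approximation error analysis

**Theorem 1 (Compression of nearly stationary networks).** Suppose that Assumptions 1 and 2 hold, and let $0<\epsilon\le1/2$.

(i) There is a set $\mathcal G$ of functions bounded by $C$, depending on $P$ but not on the widths, with
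$$\log|\mathcal G|\le C\log^K(1/\epsilon)$$
and the following property. For every $W\in\mathcal B(R)$, there are $W^\sharp\in\mathcal B(C)$ of the same widths and $g\in\mathcal G$ such that
$$\|W-W^\sharp\|\le C\|\nabla F(W)\|+\epsilon,\qquad \|f_{W^\sharp}-g\|_\infty\le\epsilon.$$

(ii) Suppose that $\nabla F(W)=0$. Under any input distribution on the unit ball, the degree of freedom of the matrix $m_\ell^{-1}\mathrm E[\eta(z^{(\ell)})\eta(z^{(\ell)})^\top]$ satisfies
$$N_\ell(\epsilon)\le C\log^k(1/\epsilon).$$

The proof is in Appendix A. Since $W\mapsto f_W$ is Lipschitz on $\mathcal B(C)$, part (i) bounds the sup-norm metric entropy of all stationary functions by $C\log^K(1/\epsilon)$. Taking $P=P_n$ in part (ii) proves the spectral premise of [18] for stationary networks in our setting.

**Input and output perspective.** All nodes of a layer are critical points of one potential. The Hessian of its data term is dominated by two covariance matrices, that of the layer's input and that of the signal propagated back to its output. Both have bounded trace, so only boundedly many directions can compete with weight decay. In the other directions, the stationarity equation is a contraction.

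The nodes therefore lie on analytic surfaces of bounded dimension, and the weight matrices become analytic kernels between those surfaces. The first layer still takes values in $\mathbb R^d$. Strong convexity determines its high-dimensional part from the rest of the network, which removes $d$ from the entropy.

### 3.2 Generalization error analysis

For $t\ge1$, define
$$\Delta_n=\frac{(\log n)^K+t}{n}.$$

**Theorem 2 (Deviation bound for the original network).** Suppose that Assumptions 1 and 2 hold, and fix a measurable $h$ with $|h|\le\beta R$. With probability at least $1-2e^{-t}$, for all $W_1,W_2\in\mathcal B(R)$, the function $f=\frac12(f_{W_1}+f_{W_2})$ satisfies
$$\big|\mathcal L(f)-\mathcal L(h)-\hat{\mathcal L}(f)+\hat{\mathcal L}(h)\big|\le C\sqrt{\Delta_n}\Big(\|f-h\|_2+\sum_{a=1,2}\|\nabla F(W_a)\|\Big)+C\Delta_n .$$
On the same event, the inequality also holds with $\nabla\hat F$ in place of $\nabla F$.

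No global optimality is needed here. For example, take $W_1=W_2=W$ and $h=f^o=\mathrm E[y\mid x]$. Then
$$\|f_W-f^o\|_2^2\le4\big[\hat{\mathcal L}(f_W)-\hat{\mathcal L}(f^o)\big]+C\|\nabla\hat F(W)\|^2+C\Delta_n .$$
This is a bias–variance bound like that of [18], stated for the uncompressed network. The next theorem isolates the variance by comparing with the best regularized network.

**Assumption 3 (Optimality).** The networks $\hat W_1,\hat W_2$ lie in $\mathcal B(R)$ and solve the problems of Section 2.2 to within $\zeta\ge0$.

Exact minimizers satisfy this with $\zeta=0$.

**Theorem 3 (Fast learning rate).** Suppose that Assumptions 1–3 hold. Let $F^*$ be the minimum of $F$ over networks of the given widths. With probability at least $1-2e^{-t}$:

(i) For any depth and widths,
$$\mathcal L(\hat f)+\frac\lambda2\cdot\frac{\|\hat W_1\|^2+\|\hat W_2\|^2}{2}\le F^*+2\zeta+C\Delta_n .$$

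(ii) If $L=1$ and $m_1\ge n$, then $F(\hat W_1)\le F^*+2\zeta+C\Delta_n$.

Theorems 2 and 3 are proved in Appendix B. Part (i) immediately gives a bound on the unregularized test error:
$$\mathcal L(\hat f)\le\min\Big\{\mathcal L(f_W):\ \|W\|^2\le\tfrac12\big(\|\hat W_1\|^2+\|\hat W_2\|^2\big)\Big\}+2\zeta+C\Delta_n .$$

### 3.3 Lower bounds

An estimator below is any measurable rule that maps the sample to a network $\hat W$. All distributions satisfy Assumption 2.

**Theorem 4.**

(a) *Averaging is needed.* Let $\eta=\tanh$, $L\ge2$, and let $\lambda$ be sufficiently small in terms of $L$. For any widths, any $n$ and any estimator with those widths, some distribution with $d=1$ has
$$\mathrm EF(\hat W)-F^*\ge c\lambda^3n^{-1/2}.$$

(b) *The exponent must grow.* Let $\eta=\tanh$ and $L=1$, and suppose that $p=\lfloor c/\lambda^2\rfloor\ge3$. There are $c_\lambda>0$ and infinitely many $n$ such that, for any estimator, some distribution with $d=p+1$ has
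$$\mathrm EF(\hat W)-\inf F\ge c_\lambda(\log n)^{p-2}/n .$$

(c) *ReLU is different.* Let $\eta(z)=\max(z,0)$, $L=1$ and $\lambda\le1/32$. For any $n$ and any estimator, some distribution with $d=O(\log n)$ has
$$\mathrm EF(\hat W)-\inf F\ge c\,n^{-1/2}(\log n)^{-9/2}.$$

Here $c>0$ is an absolute constant. In (b) and (c), both the estimator and the infimum may use any width.

The proof is in Appendix C. For $L=1$, an average of two networks of equal width is a wider network, so (b) and (c) also cover averaging.

With $L=1$ and $R=R_0$, Theorem 3 has $K=O(\lambda^{-2})$. Sampling nodes from a wider minimizer shows that $F^*-\inf F\le C/m_1$. Thus, for one hidden tanh layer, the best power of the logarithm has order exactly $\lambda^{-2}$.

## 4 Relation to existing work

**Spectral bounds.** Suzuki [17] and Suzuki et al. [18] derive fast rates from layerwise degrees of freedom. Suzuki, Abe and Nishimura [19] transfer compression bounds to the original network under near low-rank assumptions, with some remaining dependence on width. Li and Xu [13] give pointwise bounds in terms of learned feature spectra. These results take the spectra as input, whereas Theorem 1 derives the required structure from the objective. The activations in [17, 18] are scale invariant, like ReLU. Theorem 4(c) shows that our conclusion cannot hold throughout that class.

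**Fast rates from regularization.** Sridharan, Shalev-Shwartz and Srebro [16] proved dimension-free $1/n$ rates for regularized linear prediction, using strong convexity. For mean-field networks, Aminian, Cohen and Szpruch [1] obtain $1/n$ generalization bounds with entropic regularization. Weight decay is linear in the distribution of the nodes, so it supplies no such strong convexity. We know of no earlier nearly $1/n$ rate for weight decay alone that is uniform in the dimension, the widths and the distribution.

**Compression.** Wang et al. [21] and Wang, Wang and Ziyin [22] compress analytic networks to polylogarithmic width by matching moments or derivatives. Their exponents are the dimension of a node or of the effective input. We also use moment matching, but only after stationarity has reduced the dimension to $k$. Galanti et al. [9] show that weight decay lowers the rank of weight matrices during stochastic gradient descent, with a bound proportional to the batch size.

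**Borrowed techniques.** Lemma 3 is a Lyapunov–Schmidt reduction. Finite-dimensional descriptions of stationary sets are classical for dissipative equations [7]. The entropy count for analytic functions follows Kolmogorov and Tikhomirov [11]. Dimension-free uniform convergence of gradients was studied by Foster, Sekhari and Sridharan [8]. Nonconvexity is a known obstacle to fast rates [12], and aggregation is a known remedy [2, 5, 15].

## 5 Conclusion

For bounded analytic activations, fixed weight decay makes the stationary points of a deep mean-field network a model of polylogarithmic complexity. This holds for every bounded distribution, in every dimension and at every width. With global optimization and the averaging of two networks, it yields a nearly parametric rate for the regularized squared risk. We have not addressed efficient global optimization, unbounded smooth activations, or the sharp exponent for more than one hidden layer.

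## A Proof of Theorem 1

### A.1 Preparation of lemmas

Write $r=f_W(x)-y$. Define the backward signals by $b^{(L+1)}=1$ and
$$b^{(\ell)}_j=\eta'(z^{(\ell)}_j)\operatorname{avg}_ib^{(\ell+1)}_iW^{(\ell)}_{ij}.$$
The components of the gradient are
$$(\nabla F)^{(\ell)}_{ij}=\mathrm E[r\,b^{(\ell+1)}_i\eta(z^{(\ell)}_j)]+\lambda W^{(\ell)}_{ij},\qquad(\nabla F)_{u_j}=\mathrm E[r\,b^{(1)}_jx]+\lambda u_j.\tag{1}$$

**Lemma 1.** (i) Suppose that $\|x\|\le1$, $\|y\|_2\le2$, and the weight decay is at least $\lambda$. Every stationary point satisfies $\|f_W\|_2\le\|y\|_2$ and belongs to $\mathcal B(R_0)$, where $R_0$ depends only on $\lambda,L,\beta$.

(ii) Under Assumption 2, if $W\in\mathcal B(R)$ and $\|\nabla F(W)\|\le1/R$, then $\|r\|_2\le2$.

*Proof.* Pairing (1) with the output weights gives
$$\mathrm E[rf_W]\le\operatorname{avg}_j(\nabla F)^{(L)}_{1j}W^{(L)}_{1j}.$$
In (ii), the right side is at most $1$. Hence $\|r\|_2^2=\mathrm E[rf_W]-\mathrm E[ry]\le1+\|r\|_2$, which proves the claim.

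In (i), the right side vanishes, so $\|f_W\|_2,\|r\|_2\le\|y\|_2$. Put $B_\ell=\max_j\|b_j^{(\ell)}\|_\infty$. Then $B_{L+1}=1$, and
$$\max|W^{(\ell)}_{ij}|\le2\beta B_{\ell+1}/\lambda,\qquad B_\ell\le\beta B_{\ell+1}\max|W^{(\ell)}_{ij}|,\qquad\|u_j\|\le2B_1/\lambda .$$
Downward induction gives $R_0$. For $L=1$ it gives $R_0=2\beta/\lambda$. ∎

If $\hat W_1$ is stationary, the labels in the second training step have empirical norm at most $5/3$. Part (i) therefore applies to that step as well.

**Lemma 2.** Fix $R'\ge1$. The following statements hold on $\mathcal B(R')$, with constants that may also depend on $R'$.

(i) For networks of equal widths,
$$\|f_W-f_{W'}\|_\infty+\|\nabla F(W)-\nabla F(W')\|\le C\|W-W'\|.$$

(ii) If a direction $H=(h_j)_j$ changes only the first layer, then
$$D^2F(W)[H,H]\ge\lambda\|H\|^2-C\operatorname{avg}_j\mathrm E\langle h_j,x\rangle^2 .$$

(iii) $\|\nabla F(W)\|^2\le C(F(W)-F^*)$.

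*Proof.* Let dots denote derivatives along a direction $H$, and put
$$\pi(x)^2=\operatorname{avg}_j\langle h_j,x\rangle^2+\sum_\ell\operatorname{avg}_{i,j}(H^{(\ell)}_{ij})^2\le\|H\|^2.$$
Omitting the index $\ell$ on the right, we have
$$\dot z_i^{(\ell+1)}=\operatorname{avg}_j\big[H_{ij}\eta(z_j)+W_{ij}\eta'(z_j)\dot z_j\big],$$
$$\ddot z_i^{(\ell+1)}=\operatorname{avg}_j\big[2H_{ij}\eta'(z_j)\dot z_j+W_{ij}\eta''(z_j)\dot z_j^2+W_{ij}\eta'(z_j)\ddot z_j\big].$$
Induction and Cauchy–Schwarz give $\operatorname{avg}_j(\dot z_j^2+|\ddot z_j|)\le C\pi^2$ in every layer. Thus $|\dot f|\le C\pi$, and the second derivative $\mathrm E[\dot f^2+r\ddot f]$ of the loss is at most $C\,\mathrm E\pi^2$ in absolute value. For fixed widths $\mathcal B(R')$ is convex, so (i) and (ii) follow.

Every component in (1) is bounded by $C$. For a small constant $\gamma>0$, the point $W-\gamma\nabla F(W)$ therefore lies in $\mathcal B(2R')$. By (i) on that set, this step decreases $F$ by at least $\frac\gamma2\|\nabla F(W)\|^2$. This proves (iii). ∎

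We next fix $W\in\mathcal B(R)$ with $\|r\|_2\le2$, and a hidden layer $\ell$. Represent node $j$ by $\theta_j=(u_j,v_j)$, where $u_j$ now denotes its incoming weights and $v_j$ its outgoing weights. Vectors indexed by nodes carry the averaged inner product.

Let $\phi$ be the input to the layer, namely $x$ or $\eta(z^{(\ell-1)})$, and put $b=b^{(\ell+1)}$. Both have norm at most $B=\beta^LR^{L-1}$. Keeping $r,\phi,b$ fixed, define
$$V(u,v)=\mathrm E\big[r\,\langle v,b\rangle\,\eta(\langle u,\phi\rangle)\big],\qquad e_j=\lambda\theta_j+\nabla V(\theta_j).$$
By (1),
$$\operatorname{avg}_j\|e_j\|^2\le\|\nabla F(W)\|^2.\tag{2}$$

We extend inner products bilinearly to complex vectors and use Hermitian norms. Put $\varrho=\min\{1,\rho/(2B)\}$. Let $\mathcal D$ be the open complex $\varrho$-neighborhood of the real set $\{\|u\|\le R^2,\ \|v\|\le R\}$. It is convex and contains every node, and $V$ is holomorphic on it.

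For an integer $J$ and numbers $a,\delta>0$, define the label sets
$$\Omega_a=\{1,\dots,J\}\times\{s\in\mathbb C^k:\max_i|s_i|<a\},\qquad\Omega=\{1,\dots,J\}\times[-\delta,\delta]^k.$$
We call the first coordinate of a label its *cell*. We call a map *regular* if it is holomorphic and is real at real points.

**Lemma 3.** Let $0<\delta\le1/4$. There is an integer $J$, depending only on $\delta,\lambda,L,\beta,\rho,R$, with the following property. For every such $W$ and $\ell$, there are a regular map $\Theta:\Omega_1\to\mathcal D$ and labels $\omega_j\in\Omega$ such that
$$\|\theta_j-\Theta(\omega_j)\|\le C\|e_j\|\quad\text{for all }j.$$
The constant $C$ does not depend on $\delta$.

*Proof.* Consider the block diagonal covariance operator
$$S=3\beta RB\;\mathrm E\big[\,|r|\,\big((\phi\otimes\phi)\oplus(b\otimes b)\big)\big].$$
Its trace is at most $\Lambda:=12\beta RB^3$. On $\mathcal D$ we have $|\langle v,b\rangle|\le2RB$. Differentiating $V$ twice and applying Cauchy–Schwarz gives
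$$|D^2V(\theta)[h,h']|\le\|S^{1/2}h\|\,\|S^{1/2}h'\|\qquad(\theta\in\mathcal D).\tag{3}$$

Let $\Pi$ project onto the eigenvectors of $S$ with eigenvalue greater than $\lambda/2$. Its rank is at most twice the degree of freedom of $S$ at $\lambda/2$. It is also at most $2\Lambda/\lambda\le k$, which is the bound we use. Write $\theta=p+q$ with $p=\Pi\theta$, and set
$$T(p,q)=-\lambda^{-1}(I-\Pi)\nabla V(p+q).$$
By (3), $T$ is $\frac12$-Lipschitz in $q$ and $(\Lambda/\lambda)$-Lipschitz in $p$ on $\mathcal D$. Every node satisfies
$$\|q_j-T(p_j,q_j)\|\le\|e_j\|/\lambda .$$

Call a node *good* if $\|e_j\|\le\lambda\varrho/16$. Fix a good node $p_0+q_0$ and put $\varrho_1=\lambda\varrho/(16\Lambda)$. If $\|p-p_0\|<\varrho_1$ and $\|q-q_0\|\le\varrho/2$, then $p+q\in\mathcal D$ and
$$\|T(p,q)-q_0\|\le\varrho/4+\varrho/16+\varrho/16<\varrho/2 .$$
Hence $T(p,\cdot)$ has a fixed point $q(p)$ in this ball. It is the uniform limit of the iterates starting at $q_0$, so it is regular in $p$.

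For any node with $\|p_j-p_0\|<\varrho_1$, convexity of $\mathcal D$ gives
$$\|q_j-q(p_j)\|\le\|e_j\|/\lambda+\tfrac12\|q_j-q(p_j)\|.$$
Thus $\|q_j-q(p_j)\|\le2\|e_j\|/\lambda$.

Now choose a maximal $(\delta\varrho_1/\sqrt k)$-separated subset of the points $p_j$ of the good nodes. These points lie in a ball of radius $2R^2$ and dimension at most $k$, so the size of the subset is bounded as required. Each chosen point $p_0$ defines one cell.

Identify the range of $\Pi$ with a coordinate subspace of $\mathbb R^k$, and ignore the other coordinates. On the cell of $p_0$, put
$$\Theta(s)=p+q(p),\qquad p=p_0+\varrho_1s/\sqrt k .$$
Assign each good node to a nearest chosen point, with $s_j=\sqrt k(p_j-p_0)/\varrho_1$.

Put the remaining nodes in one more cell, with $s_j=0$ and $\Theta=0$. For them, $\|\theta_j\|\le2R^2\le C\|e_j\|$. Finally, add empty cells with $\Theta=0$ to reach a fixed number $J$. ∎

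We also use the following consequence of Cauchy's estimates. If $h$ is holomorphic on $\Omega_{2\delta}$ and $|h|\le1$, then on each cell
$$h(s)=\sum_\alpha c_\alpha(s/\delta)^\alpha,\qquad|c_\alpha|\le2^{-|\alpha|},\qquad\sum_{\max_i\alpha_i\ge N}|c_\alpha|\le k2^{k-N}.\tag{4}$$
The same holds for functions of two labels, with $2k$ in place of $k$.

### A.2 Proof of Theorem 1

If $\|\nabla F(W)\|>1/R$, take $W^\sharp=0$ and $g=0$. Otherwise $\|r\|_2\le2$, and Lemma 3 applies to every hidden layer. We choose $\delta$ in Step 1.

**Step 1: Replace the weights by analytic kernels.** In layer $\ell$, write $\Theta(\omega)=(u,v)$ and define
$$\mathsf a^{(\ell)}(\omega)=\eta(\langle u,\phi\rangle),\qquad\mathsf b^{(\ell)}(\omega)=\langle v,b\rangle\,\eta'(\langle u,\phi\rangle).$$
Put $\mathsf b^{(L+1)}=1$. The two expressions are bounded and Lipschitz in $(u,v)\in\mathcal D$, uniformly in $x$. At $(u,v)=\theta_j$ they equal $\eta(z_j^{(\ell)})$ and $b_j^{(\ell)}$.

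Define
$$w^{(\ell)}(\omega,\omega')=-\lambda^{-1}\mathrm E\big[r\,\mathsf b^{(\ell+1)}(\omega)\,\mathsf a^{(\ell)}(\omega')\big],$$
and let $\mathsf u$ be the incoming part of the map $\Theta$ of the first layer. These maps are regular on $\Omega_1\times\Omega_1$ and $\Omega_1$, respectively. They are bounded by a constant $M\ge R^2$ that does not depend on $\delta$. We now fix
$$\delta=\min\{1/4,\ \rho/(8M\beta)\}.$$

Let $W'$ have first-layer weights $\mathsf u(\omega_j)$ and other weights $w^{(\ell)}(\omega_i,\omega_j)$. Equation (1) and Lemma 3 give
$$|W^{(\ell)}_{ij}-W'^{(\ell)}_{ij}|\le\lambda^{-1}|(\nabla F)^{(\ell)}_{ij}|+C\big(\|e_i^{(\ell+1)}\|+\|e_j^{(\ell)}\|\big),$$
where $e^{(L+1)}=0$. Lemma 3 controls the first layer directly. By (2) and Lemma 2(i),
$$\|W-W'\|+\|\nabla F(W')\|\le C\|\nabla F(W)\|.\tag{5}$$

**Step 2: Separate the high-dimensional part.** Let $\Pi_0$ project $\mathbb R^d$ onto the eigenvectors of $\mathrm E[xx^\top]$ with eigenvalue greater than $\tau$. Its rank is at most $1/\tau$. By Lemma 2(ii), we can choose the constant $\tau>0$ so that, on $\mathcal B(2M)$,
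$$D^2F[H,H]\ge\tfrac\lambda2\|H\|^2\tag{6}$$
whenever $H$ changes only the first layer and all $h_j\in\ker\Pi_0$. The projection $\Pi_0$ does not depend on $W$.

A *skeleton* $\mathfrak s$ consists of:

- regular kernels $w^{(1)},\dots,w^{(L)}$ on $\Omega_1\times\Omega_1$, bounded by $M$, with $w^{(L)}$ independent of its first argument;
- probability measures $\mu_1,\dots,\mu_L$ on $\Omega$;
- a regular map $\mathsf p$ from $\Omega_1$ to the complexified range of $\Pi_0$, bounded by $M$.

A *tail* is a regular map $\mathsf q$ from $\Omega_1$ to the complexified kernel of $\Pi_0$, bounded by $M$. A skeleton and a tail define
$$z^{(1)}(\omega)=\langle\mathsf p(\omega)+\mathsf q(\omega),x\rangle,\qquad z^{(\ell+1)}(\omega)=\int w^{(\ell)}(\omega,\omega')\,\eta(z^{(\ell)}(\omega'))\,d\mu_\ell(\omega'),$$
and $f_{\mathfrak s,\mathsf q}=z^{(L+1)}$. Replacing node averages by integrals in the penalty defines $F(\mathfrak s,\mathsf q)$.

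The network $W'$ is of this form. Take $\mathsf p=\Pi_0\mathsf u$ and $\mathsf q=(I-\Pi_0)\mathsf u$, and let $\mu_\ell$ be the empirical distribution of its labels in layer $\ell$.

For every skeleton and tail, $z^{(\ell)}$ is regular and bounded by $2M\beta$ on $\Omega_1$. Schwarz's lemma gives $|\mathrm{Im}\,z^{(\ell)}|\le4M\beta\max_i|s_i|$. By the choice of $\delta$, the function $\eta(z^{(\ell)})$ is therefore holomorphic and bounded by $\beta$ on $\Omega_{2\delta}$.

**Step 3: Discretize the skeleton.** Let $0<\epsilon'\le1/2$ and $N=\lceil\log_2(1/\epsilon')\rceil$. On every cell or pair of cells, and for all multi-indices with entries below $N$, record:

- the coefficients in (4) of each kernel and of each coordinate of $\mathsf p$;
- the moments $\int_{\rm cell}(s/\delta)^\alpha\,d\mu_\ell$.

There are at most $CN^{2k}$ recorded numbers, each of absolute value at most $M$. Call two skeletons *equivalent* if these numbers agree after rounding to multiples of $\epsilon'N^{-2k}$. There are at most $\exp(CN^{2k+1})$ equivalence classes.

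Let $\mathfrak s$ and $\tilde{\mathfrak s}$ be equivalent. By (4), their kernels and their maps $\mathsf p$ differ by at most $C\epsilon'$ at labels in $\Omega$. Also, for every bounded holomorphic $h$ on $\Omega_{2\delta}$,
$$\Big|\int h\,d(\mu_\ell-\tilde\mu_\ell)\Big|\le C\epsilon'\sup|h|.\tag{7}$$

Give both skeletons the same tail $\mathsf q$. Applying (7) to $w^{(\ell)}(\omega,\cdot)\,\eta(z^{(\ell)}(\cdot))$ yields
$$\sup_\Omega|z^{(\ell+1)}-\tilde z^{(\ell+1)}|\le C\epsilon'+C\sup_\Omega|z^{(\ell)}-\tilde z^{(\ell)}|.$$
For the penalty, apply (7) to $\langle\mathsf p+\mathsf q,\mathsf p+\mathsf q\rangle$ and to $(w^{(\ell)})^2$, changing one measure at a time. We conclude that, uniformly over all tails,
$$\|f_{\mathfrak s,\mathsf q}-f_{\tilde{\mathfrak s},\mathsf q}\|_\infty+|F(\mathfrak s,\mathsf q)-F(\tilde{\mathfrak s},\mathsf q)|\le C\epsilon'.\tag{8}$$

**Step 4: Recover the tail from the skeleton.** In each equivalence class, choose a representative $\mathfrak s_0$ and a tail $\mathsf q_0$ that minimizes $F(\mathfrak s_0,\cdot)$ to within $\epsilon'$. Let $\mathcal G$ consist of zero and the functions $f_{\mathfrak s_0,\mathsf q_0}$. They are bounded by $M\beta$.

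Suppose that $W'$ corresponds to $(\mathfrak s,\mathsf q)$, with $\mathfrak s$ in the class of $\mathfrak s_0$. Let $W^\sharp$ be the network with the same labels that corresponds to $(\mathfrak s,\mathsf q_0)$. By (8),
$$\|f_{W^\sharp}-f_{\mathfrak s_0,\mathsf q_0}\|_\infty\le C\epsilon',\qquad F(W^\sharp)\le F(W')+C\epsilon'.$$
Both networks lie in $\mathcal B(2M)$, and their difference is a direction covered by (6). Therefore
$$\tfrac\lambda4\|W^\sharp-W'\|^2\le\|\nabla F(W')\|\,\|W^\sharp-W'\|+C\epsilon'.$$
Together with (5), this gives
$$\|W-W^\sharp\|\le C\|\nabla F(W)\|+C\sqrt{\epsilon'}.$$
Taking $\epsilon'$ to be a small constant multiple of $\epsilon^2$ proves (i).

**Step 5: Degrees of freedom.** At a stationary point all $e_j$ vanish, so $\eta(z^{(\ell)}_j)=\mathsf a^{(\ell)}(\omega_j)$. By (4), for every $N$ and $x$, the activation vector is entrywise within $C2^{-N}$ of a subspace of dimension at most $JN^k$. This subspace does not depend on $x$.

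The eigenvalues of the normalized covariance beyond index $JN^k$ thus sum to at most $C4^{-N}$. Hence $N_\ell(\epsilon)\le JN^k+C4^{-N}/\epsilon$. Taking $N=\lceil\log_2(1/\epsilon)\rceil$ proves (ii). ∎

## B Proofs of Theorems 2 and 3

### B.1 Notation

Write $\ell_f=\frac12(y-f)^2$ and
$$Z(f)=(P-P_n)(\ell_f-\ell_h).$$
Call a class of functions *tame* if it is uniformly bounded by $C$ and its Rademacher average $\mathrm E\sup_g|n^{-1}\sum_i\sigma_ig(x_i,y_i)|$ is at most $C/\sqrt n$.

Bounded constants, the function $y$, and the class $\{\langle u,x\rangle:\|u\|\le C\}$ are tame. Sums, constant multiples and absolutely convex hulls preserve tameness.

The contraction inequality says that composition with an $a$-Lipschitz function vanishing at zero multiplies the Rademacher average by at most $2a$ [3]. Hence composition with $\eta$ or $\eta'$ preserves tameness. So does taking products, because $4gg'=(g+g')^2-(g-g')^2$.

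### B.2 Proof of Theorem 2

Apply Theorem 1 with $\epsilon=1/n$. Let $R'\ge R$ be a constant such that all networks $W^\sharp$ lie in $\mathcal B(R')$.

**Step 1: Gradients.** By induction over the layers, the functions $z_j^{(\ell)}$ and $b_j^{(\ell)}$ form tame classes when taken over all nodes, all widths and all $W\in\mathcal B(R')$. Thus the functions
$$(f-y)\,b_i^{(\ell+1)}\eta(z_j^{(\ell)}),\qquad(f-y)\,b_j^{(1)}\langle u,x\rangle\quad(\|u\|\le1)$$
form a tame class, where $f$ ranges over averages of two networks in $\mathcal B(R')$.

By symmetrization and the bounded differences inequality, with probability at least $1-e^{-t}$, every $g$ in this class satisfies $|(P-P_n)g|\le C\sqrt{t/n}$. By the computation giving (1), every component of the gradient of
$$(W_1,W_2)\mapsto Z\big(\tfrac12(f_{W_1}+f_{W_2})\big)$$
is then at most $C\sqrt{t/n}$. The parameter norm averages over components, so this map is $C\sqrt{t/n}$-Lipschitz on $\mathcal B(R')$ for any fixed widths. Likewise,
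$$\|\nabla F(W)-\nabla\hat F(W)\|\le C\sqrt{t/n}.\tag{9}$$

**Step 2: The finite class.** If $\bar g$ is an average of two members of $\mathcal G$, then $|\ell_{\bar g}-\ell_h|\le C|\bar g-h|$. Bernstein's inequality and a union bound give, with probability at least $1-e^{-t}$,
$$|Z(\bar g)|\le C\sqrt{\Delta_n}\,\|\bar g-h\|_2+C\Delta_n\quad\text{for all such }\bar g.$$

**Step 3: Combination.** Given $W_1,W_2$, put $\Gamma=\|\nabla F(W_1)\|+\|\nabla F(W_2)\|$. Take $W_a^\sharp$ and $g_a$ from Theorem 1, and let $\bar g=\frac12(g_1+g_2)$. Step 1 and Lemma 2(i) give
$$|Z(f)-Z(\bar g)|\le C\sqrt{t/n}\,(\Gamma+1/n)+C/n,\qquad\|f-\bar g\|_2\le C(\Gamma+1/n).$$
Step 2 now proves the stated bound. The version with $\nabla\hat F$ follows from (9). ∎

### B.3 Proof of Theorem 3

Let $W^*$ minimize $F$ at the given widths. It is stationary, so it lies in $\mathcal B(R)$. Write $f_*=f_{W^*}$ and $f_a=f_{\hat W_a}$, and put
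$$\mathcal E_a=F(\hat W_a)-F^*,\qquad D_1=\|f_1-f_*\|_2^2,\qquad D_2=\|f_1-f_2\|_2^2 .$$
We work on the event of Theorem 2 with $h=f_*$.

**Part (i).** Put $A=\mathcal E_1+\mathcal E_2+D_1+D_2$. By Theorem 2 and Lemma 2(iii),
$$|Z(f)|\le C\big(\sqrt{\Delta_nA}+\Delta_n\big)$$
for each of $f=f_1$, $f_2$, $\frac12(f_1+f_2)$ and $\frac12(f_1+f_*)$. The identity
$$(f-f')^2=4\big(\ell_f+\ell_{f'}-2\ell_{(f+f')/2}\big)\tag{10}$$
gives a bound of the same form for the differences between $D_1,D_2$ and their empirical versions.

Compare each training step with the candidate $W^*$. With $\xi=C(\sqrt{\Delta_nA}+\Delta_n)$, we obtain
$$\mathcal E_1\le\zeta+\xi,\qquad\mathcal E_2-\tfrac18D_2+\tfrac18D_1\le\zeta+\xi .$$
By (10), the excess to be bounded is
$$X=\tfrac12(\mathcal E_1+\mathcal E_2)-\tfrac18D_2.$$
Averaging the two inequalities gives
$$Y:=X+\tfrac1{16}(D_1+D_2)\le\zeta+\xi .$$

We may assume $X\ge0$. Then $A=2X+D_1+\frac54D_2\le20Y$, so
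$$Y\le\zeta+C\sqrt{\Delta_nY}+C\Delta_n .$$
It follows that $X\le Y\le2\zeta+C\Delta_n$.

**Part (ii).** Form a random network by taking each node from $\hat W_1$ or $W^*$, independently and with equal probabilities. Its output has mean $\frac12(f_1+f_*)$ and variance at most $\beta^2R^2/m_1$. Its objective is at least $F^*$. Taking expectations and using (10) gives
$$0\le\tfrac12\mathcal E_1-\tfrac18D_1+\frac{\beta^2R^2}{2m_1}.$$
Thus $D_1\le4\mathcal E_1+C/n$. Theorem 2 and Lemma 2(iii) now yield
$$\mathcal E_1\le\zeta+C\sqrt{\Delta_n}\big(\sqrt{D_1}+\sqrt{\mathcal E_1}\big)+C\Delta_n\le\zeta+\tfrac12\mathcal E_1+C\Delta_n ,$$
which proves the claim. ∎

## C Proof of Theorem 4

All labels in this appendix take values in $\{-1,1\}$. For two such distributions with means $a,a'\in[-\frac12,\frac12]$, bounding the Kullback–Leibler divergence by the $\chi^2$-divergence gives
$$\mathrm{KL}\le\tfrac43(a-a')^2.\tag{11}$$

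### C.1 Part (a)

Let $x=1$ and write $a(W)=f_W(1)$. Since $|\tanh z|\le|z|$, we have $|a(W)|\le\|W\|^{L+1}$. If the label has mean $\bar y$, then
$$\Phi_{\bar y}(W):=F(W)-F(0)=\tfrac12a(W)^2-\bar y\,a(W)+\tfrac\lambda2\|W\|^2.$$
Define
$$y_c=\inf_{a(W)>0}\frac{a(W)^2+\lambda\|W\|^2}{2a(W)}.$$

Consider a network whose weights all equal one, except for an output layer rescaled so that $a=1/4$. Its norm depends only on $L$. Hence $y_c\le1/4$ when $\lambda$ is small in terms of $L$.

Whenever the ratio is at most $1/4$, we have $a\le1/2$ and $\lambda\|W\|^2\le a/2$. Combined with $a\le\|W\|^{L+1}$, this gives $a^{(L-1)/(L+1)}\ge2\lambda$, and so $a\ge8\lambda^3$. By compactness, the infimum is attained at some $W_c$ with $a_c=a(W_c)\ge8\lambda^3$. Thus $\Phi_{y_c}\ge0$, with equality at both $0$ and $W_c$.

Consider the label means $y_c\pm s$, where $s=1/(4\sqrt n)$. For any $W$, the two excess risks are nonnegative. Comparison with $0$ and with $W_c$ shows that they are at least
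$$\Phi_{y_c}(W)+s\,a(W)\quad\text{and}\quad\Phi_{y_c}(W)-s\,a(W)+s\,a_c .$$
Their sum is therefore at least $sa_c$.

By (11) and Pinsker's inequality, the two sample distributions have total variation distance less than $1/2$. One of the expected excess risks is thus at least $sa_c/4\ge\lambda^3/(2\sqrt n)$. ∎

### C.2 A lemma for one hidden layer

Fix an input distribution and a function $g$ with $|g|\le1/4$ such that
$$|\mathrm E[g(x)\eta(\langle u,x\rangle)]|\le\lambda\|u\|\quad\text{for all }u.\tag{12}$$
Then
$$U(u,v):=v\,\mathrm E[g(x)\eta(\langle u,x\rangle)]+\tfrac\lambda2(v^2+\|u\|^2)\ge0 .$$
The origin is a zero of $U$. Every $u$ attaining equality in (12) gives another zero, with $v=\pm\|u\|$ for a suitable sign.

Call $f=\int v\,\eta(\langle u,\cdot\rangle)\,d\mu$ *admissible* if $\mu$ is a probability measure on a bounded set of zeros of $U$ and $|f|\le1/4$.

**Lemma 4.** Suppose that $f_\sigma=f_0+\sum_{j=1}^N\sigma_j\chi_j$ is admissible for every $\sigma\in\{0,1\}^N$. Suppose also that $\|\chi_j\|_2^2\le1/(2n)$ and that the Gram matrix of the $\chi_j$ is at least $\gamma I$. Then every estimator satisfies $\mathrm EF(\hat W)-\inf F\ge\gamma N/40$ for some distribution.

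*Proof.* Let $\mathrm E[y\mid x]=f_\sigma-g$, and let $\mu_\sigma$ represent $f_\sigma$. Expanding the square and using $\int U\,d\mu_\sigma=0$ gives
$$F(W)=\Big[\mathcal L(f_\sigma)+\tfrac\lambda2\int(v^2+\|u\|^2)\,d\mu_\sigma\Big]+\tfrac12\|f_W-f_\sigma\|_2^2+\operatorname{avg}_jU(u_j,v_j).$$
Sampling many nodes from $\mu_\sigma$ shows that the bracket equals $\inf F$. The excess risk is therefore at least $\frac12\|f_W-f_\sigma\|_2^2$.

Let $f_{\hat\sigma}$ be the member of the family nearest to $f_{\hat W}$. The excess risk is at least $\gamma/8$ times the Hamming distance between $\hat\sigma$ and $\sigma$.

Assouad's lemma [20] states that if neighboring vertices have sample distributions within total variation $\alpha$, then the expected Hamming distance is at least $N(1-\alpha)/2$ at some vertex. By (11) and Pinsker's inequality we can take $\alpha=3/5$. ∎

### C.3 Part (b)

Let $z$ be uniform on $S^{p-1}$. Let $x$ equal $(1,0)/\sqrt2$ or $(1,z)/\sqrt2$, each with probability $1/2$. Put $g=\kappa$ in the first case and $g=-\kappa$ in the second. For $u=\sqrt2(a,w)$,
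$$\mathrm E[g\,\eta(\langle u,x\rangle)]=\kappa H(u),\qquad H(u)=\tfrac12\big(\tanh a-\mathrm E\tanh(a+\langle w,z\rangle)\big).$$

Since $|H(u)|\le\min\{1,\|w\|^2\}$, the ratio $|H(u)|/\|u\|$ tends to zero at the origin and at infinity. At $a=1$ and $\|w\|=\sqrt p$, symmetry of $\xi=\sqrt p\,z_1$ gives
$$2H(u)=\mathrm E\Big[\frac{\sinh2}{\cosh2+1}-\frac{\sinh2}{\cosh2+\cosh2\xi}\Big].$$
We have $\mathrm E\xi^2=1$ and $\mathrm E\xi^4\le3$. The Paley–Zygmund inequality gives $\Pr(|\xi|\ge\frac12)\ge\frac3{16}$, so this expression is at least a positive absolute constant.

The ratio therefore attains a maximum $H_*\ge c'/\sqrt p$, at some $u=\sqrt2(a,w)$ with $w\ne0$. Fix this maximizer and take $\kappa=\lambda/H_*$. If the constant $c$ in the definition of $p$ is small enough, then $\kappa\le1/4$.

Condition (12) holds. By rotational symmetry, for one fixed $v_0\ne0$, the zeros of $U$ include
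$$\big(\sqrt2(a,\|w\|\nu),\ v_0\big)\qquad(\nu\in S^{p-1}).$$

By the Funk–Hecke formula [6], every spherical harmonic $Y$ of degree $q$ satisfies
$$\int\tanh(a+\|w\|\langle\nu,z\rangle)\,Y(\nu)\,d\nu=c_qY(z),$$
where $d\nu$ is the uniform probability measure and $|c_q|\le1$. The space of these harmonics has dimension $N_q$ of order $q^{p-2}$.

The Gegenbauer expansion of $\tanh(a+\|w\|s)$ on $[-1,1]$ is $\sum_qc_qN_qP_q(s)$, where $P_q$ has degree $q$ and is bounded by one on $[-1,1]$. Bernstein's polynomial inequality gives $|P_q(s)|\le(1+2|s|)^q$ on $\mathbb C$. If $|c_q|^{1/q}$ tended to zero, the series would be entire, which is impossible because tanh has poles. Hence there is $A<\infty$ such that $|c_q|\ge e^{-Aq}$ for infinitely many $q\ge1$.

Fix such a $q$. Let $Y_1,\dots,Y_N$ be an orthonormal basis of the harmonics of that degree. The addition formula gives $\sum_jY_j^2=N$, so $\sum_j|Y_j|\le N$.

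Put $\tau=1/(4\max\{1,|v_0|\})$. Give the sphere of zeros the nonnegative density
$$\tau\Big(1+N^{-1}\sum_j\sigma_jY_j(\nu)\Big),$$
and put the remaining mass $1-\tau$ at the origin. The resulting functions $f_\sigma$ are admissible. Their increments $\chi_j$ are orthogonal, with
$$\|\chi_j\|_2^2=\gamma:=\frac{\tau^2v_0^2c_q^2}{2N^2}.$$

Choose $n=\lfloor1/(2\gamma)\rfloor$. Then $n\to\infty$ along these degrees, $\log n=O(q)$, and $\gamma\ge1/(2n+2)$. Lemma 4 gives the bound $c_\lambda(\log n)^{p-2}/n$. ∎

### C.4 Part (c)

Put $N=\lceil\sqrt n\rceil$ and $D=\lceil16\log N\rceil+1$, and let $e_0,\dots,e_D$ be the standard basis of $\mathbb R^{D+1}$. With $a=\sqrt{1-1/D}$, define the input distribution and $g$ as follows.

| Probability | Input $x$ | $g(x)$ |
|---|---|---|
| $1/4$ | $e_0$ | $-4\lambda a$ |
| $1/4$ | uniform on $\{\pm e_1,\dots,\pm e_D\}$ | $-8\lambda$ |
| $1/2$ | uniform on the unit sphere of $e_0^\perp$ | $0$ |

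Then $|g|\le1/4$, and
$$\mathrm E[g\,\eta(\langle u,x\rangle)]=-\lambda\Big(a\max(u_0,0)+\frac1D\sum_{i=1}^D|u_i|\Big).$$
Cauchy–Schwarz gives (12). Every node with $u=(a,s/D)$, $s\in\{\pm1\}^D$ and $v=1$ is a zero of $U$.

By Hoeffding's inequality and a union bound, there are sign vectors $s_1,\dots,s_N$ whose correlations $\varrho_{ij}=\langle s_i,s_j\rangle/D$ satisfy $|\varrho_{ij}|\le1/2$ for $i\ne j$. Put $f_0=0$ and
$$\chi_j(x)=\frac1{4N}\,\eta\big(\langle(a,s_j/D),x\rangle\big).$$
All $f_\sigma$ are admissible, and $\|\chi_j\|_2^2\le1/(2n)$.

The spherical part of the distribution contributes the matrix $(32N^2D^2)^{-1}[\psi(\varrho_{ij})]$ to the Gram matrix. Here $\psi$ is the arc-cosine kernel [4],
$$\psi(\varrho)=\frac{\sqrt{1-\varrho^2}+\varrho(\pi-\arccos\varrho)}{2\pi},\qquad\psi''(\varrho)=\frac1{2\pi\sqrt{1-\varrho^2}}.$$
Its Taylor coefficients are nonnegative, and those of even order $q\ge2$ are at least $c'q^{-5/2}$.

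All entrywise powers of $[\varrho_{ij}]$ are positive semidefinite. Let $q$ be the least even integer with $2^q\ge2N$. Diagonal dominance gives $[\varrho_{ij}^q]\succeq I/2$. We may therefore take $\gamma=c''N^{-2}D^{-2}q^{-5/2}$ in Lemma 4. Since $D$ and $q$ are $O(\log n)$, this proves (c). ∎
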